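\documentclass[oneside,a4paper]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{principle}{Principle}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\begin{center}
{\Large Generic Fixed Biases Remove the Suboptimal Local Minima\\[1mm]
of Wide Feedforward Neural Networks}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Shen showed that a multilayer perceptron with fixed biases has no suboptimal
local minima if its Jacobian satisfies a certain condition at every weight.
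For the squared loss that condition fails unless all labels are equal, and
smooth networks of every width are now known to admit suboptimal local minima.
We obtain Shen's conclusion, in the same model and with no hypothesis on the
weights, by fixing the first-layer biases at generic values. Take $T$ generic
inputs on a sphere in $\R^d$, arbitrary labels, and a Sigmoid, $\tanh$ or
SoftPlus network of any depth with layer widths $n_l$. If the first hidden
layer has at least $(n_2+2)T$ units and the others have at least $T$, then
every local minimum of the squared loss has loss zero. For $T\le d^3/6$,
hidden widths $(3T,T,\ldots,T)$ suffice. For generic inputs in $\R^d$, the
conclusion holds for all labels exactly when the inputs lie on an ellipsoid.
With one hidden layer and one output, $T$ units suffice for almost every
training set, and $T-1$ in general do not.
\end{abstract}

\begin{center}
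\textbf{\small Index Terms}\\[2mm]
Multilayer perceptrons, suboptimal local minima, critical point analysis,\\
symmetry breaking, o-minimality, Ax's theorem.
\end{center}

\section{Introduction}

A basic question about the training of Multilayer Perceptrons (MLPs) is when
every local minimum of the loss is global. The main theorem of Shen
\cite[Theorem~1]{shen} gives an answer for MLPs whose biases are constants. It
assumes that the $T$ samples can be learned exactly, and that at \emph{every}
weight the vector of error gradients lies in the row span of the Jacobian
matrix $\mathbf{P}(\W)$. For the squared loss, the second assumption fails at
$\W=0$ unless all labels coincide (Remark~\ref{rmk:zero}). One would like
instead a condition on the architecture and the inputs alone.

Width is the natural candidate. Gori and Tesi \cite{gori} treated linearly
independent inputs and weight matrices of full rank. Yu and Chen \cite{yu}
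claimed that one hidden layer of $T$ sigmoidal units is enough. Nguyen and
Hein \cite{nh} proved global optimality in wide pyramidal networks for those
critical points that satisfy a non-degeneracy condition and a rank condition.
However, Ding, Li and Sun \cite{dls}, and also Petzka and Sminchisescu
\cite{ps}, constructed suboptimal local minima at arbitrary width. In
particular, the claim of \cite{yu} fails for generic scalar inputs and a set
of labels of positive measure \cite{dls}. What width is known to give is a
weaker property, the absence of spurious valleys or of suboptimal basins
\cite{venturi,nguyen,lds}, which still allows suboptimal local minima. The
full rank theorems for the Jacobian in \cite{mt,gt} do not close the gap. The
first concerns generic weights, and the second concerns more samples than
parameters.

Statements about all local minima are available for other models, such as
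linear networks \cite{lvb}, quadratic activations \cite{sjl}, and networks
with an additional exponential unit and a regulariser \cite{liang}. Soudry and
Carmon \cite{sc} treat the differentiable local minima of piecewise linear
networks under dropout-like noise.

Many of the smooth counterexamples consist of copies of a single unit, a device
that goes back to \cite{fa}. Units with different fixed biases cannot copy one
another. Breaking symmetry with frozen random parameters has been proposed
before \cite{lim,ziyin}, with proofs that symmetries disappear and experiments
showing better behaved training. It does not follow from those results that
local minima are global.

In this work we prove that they are. Let $n_l$ denote the layer widths, let
the hidden layers after the first have at least $T$ units, and let the inputs
and the first-layer biases be generic.
\begin{enumerate}[(i)]
\item At any depth and for all labels, a local minimum is global as soon as
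$2T-1$ columns of the first weight matrix are non-zero
(Theorem~\ref{thm:active}).
\item Our main result removes this last condition on the weights. If the
inputs lie on an ellipsoid, for instance because they are normalised, and
$n_1\ge(n_2+2)T$, then \emph{every} local minimum is global
(Theorem~\ref{thm:main}). The ellipsoid is necessary
(Theorem~\ref{thm:iff}), and the order $n_2T$ cannot be lowered in general
(Proposition~\ref{prop:lower}).
\item With generic fixed biases, the claim of Yu and Chen is true for almost
every training set (Theorem~\ref{thm:shallow}).
\end{enumerate}
Exact learning is part of the conclusion and is not assumed. To our knowledge,
(ii) is the first theorem to exclude all suboptimal local minima, for all
labels and any number of samples, in deep fully connected networks with these
activation functions and no regulariser.

\section{Learning with fixed biases}

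We use the model of \cite{shen}. Let $L\ge2$ and $T\ge2$. An MLP with widths
$n_0,\ldots,n_L$ and weights $\W=(W_1,\ldots,W_L)$, where
$W_l\in\R^{n_{l-1}\times n_l}$, computes
\[
\phi_0=x,\qquad
\phi_l=\sigma(W_l^\top\phi_{l-1}-b_l)\quad(1\le l<L),\qquad
F(\W,x)=W_L^\top\phi_{L-1}.
\]
The bias vectors $b_l$ are constants. For inputs $X=(x_1,\ldots,x_T)$ and
labels $y_1,\ldots,y_T$, the total loss is
\[
\J(\W)=\sum_{i=1}^T E\big(F(\W,x_i),y_i\big).
\]
We abbreviate $d:=n_0$, $q:=n_2$ and $\beta:=b_1$. Our requirement on $E$ is
the one made in \cite{shen}.

\begin{principle}[Error function]\label{prin:error}
Each $E(\cdot,y_i)$ is differentiable, and all its critical points are global
minima.
\end{principle}

\begin{definition}[Exact weights]
We call $\W$ \emph{exact} if $F(\W,x_i)$ is a critical point of
$E(\cdot,y_i)$ for every $i$.
\end{definition}

Exact weights minimise every term of $\J$, so they are global minima. For the
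squared loss $E(\phi,y)=\|\phi-y\|^2$, they are the weights with loss zero.

\begin{assumption}\label{ass}
The activation function $\sigma(z)$ is the Sigmoid $1/(1+e^{-z})$, or
$\tanh z$, or the SoftPlus $\log(1+e^z)$. The inputs belong to a connected
real analytic submanifold $\X\subseteq\R^d$ that lies in no affine hyperplane.
\end{assumption}

\begin{principle}[Upper hidden layers]\label{prin:width}
We have $n_l\ge T$ for $2\le l\le L-1$.
\end{principle}

Assumption~\ref{ass} and both principles are in force throughout.
Principle~\ref{prin:width} is empty when there is one hidden layer. The main
examples of $\X$ are $\R^d$ and, for $d\ge2$, the unit sphere. Null sets in
$\X$ refer to its volume measure. An \emph{ellipsoid} is the image of the unit
sphere under an invertible affine map.

\begin{remark}\label{rmk:zero}
At $\W=0$ the derivative of $F$ in $W_1$ vanishes, and the other derivatives
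do not depend on $x$. Every vector in the row span of $\mathbf{P}(0)$ therefore
consists of $T$ identical blocks. For the squared loss the error gradients at
$\W=0$ are $-2y_i$, so the hypothesis of \cite[Theorem~1]{shen} forces
$y_1=\cdots=y_T$.
\end{remark}

\section{Critical point analysis of active units}

If $\W$ is a local minimum, then so is every sufficiently close point with the
same loss. We call the passage to such a point a \emph{flat move}. Using the
critical point equations after a flat move is a known technique, see for
example \cite{lvb,khk}. Here it first reduces the problem to the lowest two
layers.

Let $\omega_L^{(i)}$ be the gradient of $E(\cdot,y_i)$ at $F(\W,x_i)$, and let
$\Sigma_l^{(i)}$ be the positive diagonal matrix of activation derivatives in
layer $l$ at sample $i$. Backpropagation reads
\begin{equation}\label{eq:bp}
\omega_l^{(i)}=\Sigma_l^{(i)}W_{l+1}\omega_{l+1}^{(i)},\qquad
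\nabla_{W_{l+1}}\J=\sum_{i=1}^T\phi_l^{(i)}\big(\omega_{l+1}^{(i)}\big)^\top .
\end{equation}
Let $\Delta\in\R^{T\times q}$ be the matrix with rows $\omega_2^{(i)}$.

\begin{proposition}\label{prop:depth}
If a local minimum is not exact, then there is a local minimum with the same
$W_1$ at which $\Delta\ne0$.
\end{proposition}

\begin{proof}
Some $\omega_L^{(i)}$ is non-zero. We descend through $l=L-1,\ldots,2$.
Suppose that $\omega:=\omega_{l+1}^{(i)}\ne0$ at a local minimum. If
$W_{l+1}\omega\ne0$, then $\omega_l^{(i)}\ne0$. Otherwise we use
$\nabla_{W_{l+1}}\J=0$, which gives a non-trivial linear relation among
$\phi_l^{(1)},\ldots,\phi_l^{(T)}$. Since $n_l\ge T$, some $\kappa\ne0$ is
orthogonal to all these vectors. Adding $t\kappa\omega^\top$ to $W_{l+1}$
changes neither the layer outputs on the samples nor $\omega$. For small
$t\neq0$ this is a flat move, and after it
$\omega_l^{(i)}=t\|\omega\|^2\Sigma_l^{(i)}\kappa\ne0$.
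\end{proof}

Let $w_j$ be the $j$-th column of $W_1$ and $a_j^\top$ the $j$-th row of
$W_2$. We call unit $j$ \emph{active} if $w_j\ne0$, and \emph{constant}
otherwise. For $w\in\R^d$, $b\in\R$ and $r\in\R^T$, put
\[
\varphi(w,b):=\big(\sigma(w^\top x_i-b)\big)_{i=1}^T,\qquad
g_r(w,b):=r^\top\varphi(w,b).
\]
With $W_3,\ldots,W_L$ held fixed, the loss is a differentiable function
$\ell(Z)$ of
\[
Z:=\sum_{j=1}^{n_1}\varphi(w_j,\beta_j)\,a_j^\top\in\R^{T\times q},
\]
and $\nabla\ell(Z)=\Delta$. The critical point equations in $a_j$ and $w_j$
are therefore
\begin{equation}\label{eq:crit}
\Delta^\top\varphi(w_j,\beta_j)=0,\qquad
\nabla_w\,g_{\Delta a_j}(w_j,\beta_j)=0 .
\end{equation}
Accordingly, we call $(w,b)$ a \emph{critical zero} of $g_r$ if
\[
w\ne0,\qquad g_r(w,b)=0,\qquad \nabla_w\,g_r(w,b)=0 .
\]
These are $d+1$ equations in $d+1$ unknowns, so one expects finitely many
solutions for a typical $r$. But $r$ is produced by the training process and
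need not be typical. The key fact, proved in Appendix~\ref{app:finite}, is
that no $r$ is exceptional.

\begin{proposition}\label{prop:finite}
For almost every $X\in\X^T$ there is a finite set $\mathcal{N}_X\subset\R$
such that, for every $r\ne0$, the set $C(r)$ of critical zeros $(w,b)$ of
$g_r$ with $b\notin\mathcal{N}_X$ is finite.
\end{proposition}

Let $\mathcal{P}_k(\X)$ be the space of functions on $\X$ given by polynomials
of degree at most $k$. Let $V_k\subseteq\R^T$ be the space of their value
vectors on the inputs. It is spanned by the vectors
\[
m_p(\xi):=\big((\xi^\top x_i)^p\big)_{i=1}^T,\qquad \xi\in\R^d,\quad 0\le p\le k.
\]
We have $V_0=\R\one$, and $V_{T-1}=\R^T$ when the inputs are distinct.

\begin{definition}[Generic pair]
The pair $(X,\beta)$ is \emph{generic} if
\begin{enumerate}[(G1)]
\item for every $r\ne0$, there are at most $T-1$ indices $j$ for which $g_r$
has a critical zero of the form $(w,\beta_j)$;
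\item the inputs are distinct, and $\sigma^{(k)}(-\beta_j)\ne0$ for all $j$
and all $k\ge0$;
\item $\dim V_3=\min\{T,\dim\mathcal{P}_3(\X)\}$.
\end{enumerate}
\end{definition}

\begin{corollary}\label{cor:generic}
Almost every $(X,\beta)\in\X^T\times\R^{n_1}$ is generic.
\end{corollary}

\begin{proof}
We count dimensions of definable sets (Appendix~\ref{app:tools}), in the
spirit of \cite{amir}. Fix $X$ as in Proposition~\ref{prop:finite}. The tuples
$\big(r,(w_j,\beta_j)_{j=1}^T\big)$ with $\|r\|=1$ and all
$(w_j,\beta_j)\in C(r)$ form a definable set with finite fibres over a sphere
of dimension $T-1$. Its projection to $(\beta_1,\ldots,\beta_T)$ has dimension
at most $T-1$, and so is null in $\R^T$. The same holds for any other $T$
indices, and almost every $\beta$ has no entry in $\mathcal{N}_X$. This gives
(G1).

A non-zero analytic function on a connected manifold vanishes only on a null
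set. Since $\sigma$ is not a polynomial, this gives (G2). It also gives (G3):
almost every additional input raises the rank of the evaluation map on
$\mathcal{P}_3(\X)$, until that map is injective.
\end{proof}

\begin{theorem}[Local minima with many active units]\label{thm:active}
Let $(X,\beta)$ be generic and the labels arbitrary. Every local minimum of
$\J$ with at least $2T-1$ active units is exact.
\end{theorem}

\begin{proof}
Consider a local minimum that is not exact, with set of active units $A$. By
Proposition~\ref{prop:depth} we may assume that some column $r=\Delta e_c$ is
non-zero. By \eqref{eq:crit}, all vectors $\varphi_j:=\varphi(w_j,\beta_j)$
are orthogonal to $r$. Hence there is $A_0\subseteq A$ with $|A_0|\le T-1$
such that $(\varphi_k)_{k\in A_0}$ spans the same space as
$(\varphi_k)_{k\in A}$.

Let $j\in A\setminus A_0$, and choose a relation $\sum_k\kappa_k\varphi_k=0$
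with $\kappa_j=1$. Adding $t\kappa_ke_c$ to each $a_k$ preserves $Z$, and
hence $\Delta$. It is a flat move for small $t$, so \eqref{eq:crit} gives
\[
\nabla_w\,g_{\Delta a_j}(w_j,\beta_j)+t\,\nabla_w\,g_r(w_j,\beta_j)=0
\]
for all small $t$. Thus $(w_j,\beta_j)$ is a critical zero of $g_r$. By (G1)
we have $|A\setminus A_0|\le T-1$, and so $|A|\le2T-2$.
\end{proof}

\section{Higher order analysis of constant units}

In a wide network, a suboptimal local minimum must now have many constant
units. The gradient says little about them, and the first term of the Taylor
expansion that matters can have high order. On an ellipsoid, the leading terms
are harmonic polynomials, and so they change sign. Harmonicity was used to rule
out local minima, for specially designed activations, in \cite{prsz}. Here it
gives an open mapping property, which takes the place of a Jacobian of full
rank.

Let $\Pi$ be the orthogonal projection of $\R^T$ onto $\one^\perp$, and let
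$\mathcal{U}:=\{R\in\R^{T\times q}\mid\one^\top R=0\}$. The next two
propositions are proved in Appendices~\ref{app:open} and~\ref{app:cubic}.

\begin{proposition}\label{prop:open}
Let {\rm(G2)} hold and let the inputs lie on an ellipsoid. Put $N:=Tq$, and
suppose that any $q$ of the vectors $a_1,\ldots,a_N\in\R^q$ are linearly
independent. Then
\[
\Theta(w_1,\ldots,w_N):=\sum_{j=1}^N\Pi\varphi(w_j,\beta_j)\,a_j^\top
\]
maps every neighbourhood of $0$ onto a neighbourhood of $0$ in $\mathcal{U}$.
\end{proposition}

When cubic polynomials can interpolate on the inputs, far fewer units are
needed.

\begin{proposition}\label{prop:cubic}
Let {\rm(G2)} hold, let the inputs lie on an ellipsoid, let $V_3=\R^T$, and
let each $E(\cdot,y_i)$ be of class $C^2$. Then $\Delta=0$ at every local
minimum with at least $q+2$ constant units.
\end{proposition}

\begin{theorem}[Absence of suboptimal local minima]\label{thm:main}
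Let $(X,\beta)$ be generic, let the inputs lie on an ellipsoid, and let the
labels be arbitrary. Suppose that one of the following holds:
\begin{enumerate}[(1)]
\item $n_1\ge(n_2+2)\,T$;
\item $n_1\ge2T+n_2$, $T\le\dim\mathcal{P}_3(\X)$, and each $E(\cdot,y_i)$ is
of class $C^2$.
\end{enumerate}
Then every local minimum of $\J$ is exact, and hence is a global minimum.
\end{theorem}

\begin{proof}
Otherwise Proposition~\ref{prop:depth} and Theorem~\ref{thm:active} give a
local minimum with $\Delta\ne0$ and at least $n_1-2T+2$ constant units. In
case (2) this contradicts Proposition~\ref{prop:cubic}.

In case (1), choose $N=Tq$ constant units, and keep another one, with index
$*$, as a spare. The spare contributes $\sigma(-\beta_*)\one a_*^\top$ to $Z$,
where $\sigma(-\beta_*)\ne0$. So a small change of $a_*$ can cancel any small
change of $Z$ of the form $\one v^\top$. In particular, flat moves that
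preserve $Z$ can perturb the $a_j$ of the other constant units arbitrarily. We
may therefore assume that Proposition~\ref{prop:open} applies to the $N$
chosen units.

By that proposition, every sufficiently small change of $\Pi Z$ is produced by
small changes of their $w_j$. The spare supplies the component along $\one$.
Thus every neighbourhood of $(W_1,W_2)$ is mapped onto a neighbourhood of $Z$.
It follows that $Z$ is a local minimum of $\ell$, and
$\Delta=\nabla\ell(Z)=0$, a contradiction.
\end{proof}

On the unit sphere,
$\dim\mathcal{P}_3(\X)=\binom{d+2}{3}+\binom{d+1}{2}>d^3/6$. So for normalised
inputs, $L\ge3$ and $T\le d^3/6$, case (2) covers the hidden widths
$(3T,T,\ldots,T)$, whatever the number of outputs.

\begin{remark}[Existence of exact weights]\label{rmk:exist}
Let {\rm(G2)} hold. For $r\ne0$ the function $g_r(\cdot,\beta_j)$ is not
identically zero, since otherwise its Taylor expansion at $0$ would give
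$r\perp V_{T-1}$. If $n_1\ge T$, we can thus choose $w_1,\ldots,w_T$ in turn
so that the $\varphi(w_j,\beta_j)$ are independent, and then $Z$ can be any
matrix. The outputs of the next hidden layer then range over an open set, so
they can be given rank $T$, and so on upwards. Hence the network realises all
label sets.
\end{remark}

\begin{remark}[Variants]
Theorems~\ref{thm:active} and~\ref{thm:main} hold for all values of
$b_2,\ldots,b_{L-1}$. They therefore remain true when these biases are
trained. Also, Principle~\ref{prin:width} entered their proofs only through
Proposition~\ref{prop:depth}. For any $l$, the condition $n_l\ge T$ can be
replaced there by $\rank W_{l+1}=n_{l+1}$ at the local minimum in question.
This covers narrow pyramidal upper layers with weights of full rank.
\end{remark}

\section{Case studies}

We now look at two settings in which the conditions above can be compared with
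counterexamples. In this section $E$ is the squared loss.

\subsection{A single hidden layer}

With one output, the rank condition of \cite[Proposition~1]{shen} holds on an
explicit set of weights, and the inputs need not be normalised.

\begin{theorem}\label{thm:shallow}
Let $L=2$, $n_2=1$ and $n_1\ge T$.
\begin{enumerate}[(1)]
\item If $(X,\beta)$ is generic, then the Jacobian $\mathbf{P}(\W)$ of
$\W\mapsto Z$ has rank $T$ at every $\W$ for which at least $T$ units have
$w_j\ne0$ and $a_j\ne0$.
\item For almost every $(X,\beta,y)\in\X^T\times\R^{n_1}\times\R^T$, every
local minimum of $\J$ has loss zero.
\end{enumerate}
\end{theorem}

\begin{proof}
A vector $r$ is orthogonal to all partial derivatives of $Z$ if and only if
$g_r(w_j,\beta_j)=0$ and $a_j\nabla_w\,g_r(w_j,\beta_j)=0$ for all $j$. So (1)
follows from (G1).

For (2), fix $X$ as in Proposition~\ref{prop:finite}. We may restrict
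attention to those $\beta$ that have no entry in $\mathcal{N}_X$ and make
$(X,\beta)$ generic. Consider a local minimum with $r:=Z-y\ne0$. If some
$a_j=0$, then any small change of $w_j$ is a flat move. By \eqref{eq:crit},
$g_r(\cdot,\beta_j)$ would vanish on an open set, although $C(r)$ is finite.
So all $a_j\ne0$, and $(w_j,\beta_j)\in C(r)$ for every $j$ in the active set
$A$. By (G1) some unit is constant, and \eqref{eq:crit} for that unit says
that $r\perp V_1$. Moreover, for some $c\in\R$,
\[
y=c\one+\sum_{j\in A}a_j\varphi(w_j,\beta_j)-r .
\]
Now $\dim V_1^\perp\le T-2$, and $r$ leaves finitely many choices for the
pairs $(w_j,\beta_j)$ with $j\in A$. Counting also $c$ and the $a_j$, we see
that $\big(y,(\beta_j)_{j\in A}\big)$ lies in a definable subset of
$\R^{T+|A|}$ of dimension at most $T-1+|A|$. This set is null, and there are
finitely many sets $A$.
\end{proof}

Statement (2) is false when the biases are trained, by the example of
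\cite{dls} quoted in the introduction. So fixing them is essential. The next
proposition, proved in Appendix~\ref{app:lower}, shows that the width in
Theorem~\ref{thm:shallow} cannot be lowered in general, and that the width in
Theorem~\ref{thm:main}(1) is optimal up to a constant factor.

\begin{proposition}\label{prop:lower}
Let $L=2$.
\begin{enumerate}[(1)]
\item Let $\X=\R$, $n_2=1$, $T$ odd, $n_1=T-1$, and let $\sigma$ be the
Sigmoid. Then $\J$ has a suboptimal local minimum for all $(X,\beta,y)$ in a
non-empty open set.
\item Let $\X$ be the unit circle and $1\le n_1\le n_2\lfloor(T-2)/4\rfloor$.
Then for almost every $(X,\beta)$ there are labels for which $\J$ has a
suboptimal local minimum.
\end{enumerate}
\end{proposition}

\subsection{Inputs without normalisation}

For generic inputs in $\R^d$, the geometric condition of
Theorem~\ref{thm:main} is also necessary. The proof is in
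Appendix~\ref{app:iff}.

\begin{theorem}\label{thm:iff}
Let $\X=\R^d$, $L\ge2$ and $n_1\ge(n_2+2)T$. For almost every $(X,\beta)$ the
following are equivalent:
\begin{enumerate}[(1)]
\item for all labels, every local minimum of $\J$ is global;
\item the inputs lie on an ellipsoid.
\end{enumerate}
\end{theorem}

\begin{remark}
Fix $\epsilon>0$. With probability tending to one as $d\to\infty$, a sample of
$T\le(1-\epsilon)d^2/4$ independent standard Gaussian inputs lies on an
ellipsoid \cite{mw,cptx}. (Allowing degenerate ellipsoids changes this event
only by a null set, see Appendix~\ref{app:iff}.) Theorem~\ref{thm:main} thus
applies to such inputs as they are.
\end{remark}

\section{Conclusion}

Fixing the biases, which is a notational convenience in \cite{shen}, changes
the loss surface. With generic values in the first layer, the conditions on the
Jacobian and on exact learning can be replaced by explicit conditions on the
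widths and the inputs. Three questions remain open. We do not know whether
$2T-1$ can be replaced by $T$ in Theorem~\ref{thm:active}, whether
Theorem~\ref{thm:shallow}(2) extends to deep networks, or which other
activation functions satisfy Proposition~\ref{prop:finite}. Our results concern
local minima only. They give no rate of convergence and do not exclude
degenerate saddle points.

\appendix

\section{Definable sets and Ax's theorem}\label{app:tools}

\emph{Definable} means definable, with real parameters, in the structure
$\R_{\mathrm{an},\exp}$. The definable sets include the semialgebraic sets,
the graph of $\exp$, and the graphs over compact cubes of functions analytic
near those cubes. They are closed under products, Boolean operations and
projections. In particular $\sigma$ is definable. We use the following facts
\cite{vdm,vdd}.
\begin{enumerate}[(D1)]
\item A definable subset of $\R$ is a finite union of points and intervals.
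Hence a definable set is infinite if and only if its projection to some
coordinate axis contains an interval.
\item From a definable family of non-empty sets one can select points by a
definable map.
\item A definable map on a non-empty open set is analytic on some non-empty
open subset.
\item A definable subset of $\R^n$ either has an interior point, or is null
and has dimension less than $n$. Definable maps do not raise dimension, and
those with finite fibres preserve it. If $S\subseteq\R^n$ is definable, then
$\overline S\setminus S$ is null.
\end{enumerate}
In the charts used below, our exceptional sets are countable unions of
definable sets. They are therefore measurable, and Fubini's theorem applies to
them.

We also need the following case of Ax's theorem \cite[Theorem~3]{ax}. Let
$f_1,\ldots,f_p$, with $p\ge1$, be real analytic functions on an interval, no
non-trivial rational linear combination of which is constant. Then the field
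$\R(f_1,\ldots,f_p,e^{f_1},\ldots,e^{f_p})$ has transcendence degree at least
$p+1$ over $\R$.

\begin{corollary}\label{cor:ax}
Let $f_1,\ldots,f_n$ be real analytic on an interval. If each $e^{f_k}$ is
algebraic over $\R(f_1,\ldots,f_n)$, then all $f_k$ are constant.
\end{corollary}

\begin{proof}
Take a maximal subfamily that is linearly independent over $\mathbb{Q}$ modulo
constants, and let $p$ be its size. It generates the same field as the whole
family. Adjoining its exponentials thus gives a field of transcendence degree
at most $p$. By Ax's theorem, $p=0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

\begin{proof}
We prove two statements.
\begin{enumerate}[(i)]
\item For almost every $X$ and every $r\ne0$, only finitely many values of $b$
occur among the critical zeros of $g_r$.
\item For almost every $(X,b)$ and every $r\ne0$, only finitely many $w$ make
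$(w,b)$ a critical zero of $g_r$.
\end{enumerate}
Let $\mathcal{N}_X$ be the set of $b$ at which the conclusion of (ii) fails.
It is definable, and null for almost every $X$, hence finite. So (i) and (ii)
imply the proposition.

\emph{Step 1: general position.}
Almost every $X$ has the following properties.
\begin{enumerate}[(a)]
\item Any $d$ or fewer inputs are linearly independent, and any $d+1$ or fewer
are affinely independent.
\item The tangent spaces of $\X$ at any $d$ inputs together span $\R^d$.
\end{enumerate}
Indeed, for $\nu\ne0$ the analytic function $x\mapsto\nu^\top x$ is not
constant on $\X$. Its level sets and its critical set are therefore null. Both
properties follow by choosing the points one at a time.

\emph{Step 2: a family of critical zeros.}
Cover $\X^T$ by countably many charts
$u=(u_1,\ldots,u_T)\mapsto X(u)=(x_1(u_1),\ldots,x_T(u_T))$, where each $x_i$
is defined on an open cube and extends analytically beyond its closure.

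Suppose that (i) fails. By (D1) and (D4), in some chart there is an open set
$U$ such that, for each $u\in U$, some $g_r$ with $r\neq0$ has critical zeros
whose coordinate $t:=b$ fills an interval. If instead (ii) fails, then the
exceptional pairs $(u,b)$ contain an open box. We fix a value of $b$ from the
box, and obtain the same conclusion for the critical zeros with this $b$,
where now $t$ is one fixed coordinate of $w$.

In either case, use (D2) to select $r$ and the endpoints of the interval as
functions of $u$. By (D3) we can shrink $U$ so that these functions are
analytic, the support $S$ of $r(u)$ is constant, and all the intervals contain
a common open interval $I$. Apply (D2) and (D3) again, shrinking $U$ and $I$.
We obtain analytic functions $w(u,t)\ne0$ and $b(t)$ such that $t$ is one of
the coordinates of $(w,b)$ and, with $z_i:=w^\top x_i-b$,
\begin{equation}\label{eq:family}
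\sum_{i\in S}r_i\sigma(z_i)=0,\qquad
\sum_{i\in S}r_i\sigma'(z_i)\,x_i=0\qquad\text{on }U\times I .
\end{equation}
Note that $r$ does not depend on $t$, and $b$ does not depend on $u$.

\emph{Step 3: moving one input.}
Fix $u\in U$ such that $X(u)$ satisfies (a) and (b). Let $i\in S$, and let $v$
be tangent to $\X$ at $x_i$. Differentiate the first identity in
\eqref{eq:family} in the direction of $u_i$ that moves $x_i$ with velocity
$v$. The terms containing the derivative of $w$ cancel by the second identity.
What remains is
\begin{equation}\label{eq:move}
r_i\,\sigma'(z_i)\,w^\top v=-\sum_{k\in S}\dot r_k\,\sigma(z_k),
\end{equation}
where the real numbers $\dot r_k$ do not depend on $t$.

From now on $u$ stays fixed, and we work in the field of meromorphic functions
of $t\in I$. Put $s_i:=\sigma(z_i)$ for $i\in S$. Let $\K$ be the field
generated over $\R$ by the coordinates of $w$, and let $M$ be the $\K$-linear
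span of the $s_i$. As $\sigma'>0$, the second identity in \eqref{eq:family}
and (a) give $|S|\ge d+1$. So the differences $x_i-x_k$ with $i,k\in S$ span
$\R^d$, and $\K$ is also generated by the functions $z_i-z_k$. We claim that
\begin{equation}\label{eq:module}
\sigma'(z_i)\in M\qquad\text{for all }i\in S .
\end{equation}
Let $S_0$ be the set of $i\in S$ for which $w(t)$ is normal to $\X$ at $x_i$
for all $t$. For $i\notin S_0$ the claim follows from \eqref{eq:move}. By (b)
we have $|S_0|<d$, so the $x_i$ with $i\in S_0$ are linearly independent. The
second identity in \eqref{eq:family} then expresses each $\sigma'(z_i)$ with
$i\in S_0$ as a real linear combination of those with $i\in S\setminus S_0$.
This proves \eqref{eq:module}.

\emph{Step 4: transcendence.}
For the Sigmoid we have $\sigma'=\sigma-\sigma^2$, and for $\tanh$ we have
$\sigma'=1-\sigma^2$. In both cases \eqref{eq:module} gives $s_i^2\in\K+M$. By
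induction on the degree, the $\K$-algebra generated by the $s_i$ is spanned by
the square-free monomials. It is finite dimensional, so each $s_i$ is
algebraic over $\K$. Since $e^{z_i}$ is algebraic over $\R(s_i)$, each
$e^{z_i-z_k}$ is algebraic over $\K$. By Corollary~\ref{cor:ax} all $z_i-z_k$
are constant. Then $\K=\R$, and the $s_i$, being algebraic over $\R$, are
constant too.

For the SoftPlus we have $\sigma'=1-e^{-\sigma}$. Let $\K'$ be the field
generated over $\R$ by all $s_i$ and all $z_i-z_k$. By \eqref{eq:module} it
contains $e^{s_i}$, and hence $e^{z_i}=e^{s_i}-1$. Corollary~\ref{cor:ax},
applied to these generators of $\K'$, again shows that all $s_i$ and all
$z_i-z_k$ are constant.

In every case $w$ and the $z_i$ are constant, and so is $b$. This is
impossible, because $t$ is a coordinate of $(w,b)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:open}}\label{app:open}

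The proof borrows two devices. Brouwer's theorem is applied to a configuration
that depends continuously on a dual vector, as in the construction of spherical
designs in \cite{brv}. The configuration is patched together with shifted
grids, as in proofs of Kolmogorov's superposition theorem \cite{ostrand}.

\begin{proof}
\emph{Step 1: rescaling.}
A linear change of input coordinates is absorbed by the $w_j$, so we may assume
that the ellipsoid is a sphere. Then $\|x\|^2$ agrees with an affine function
on the inputs. Writing $\triangle$ for the Laplacian in $\xi$, we get
$\triangle m_1=0$ and, for $k\ge2$,
\begin{equation}\label{eq:laplace}
\triangle m_k(\xi)=k(k-1)\big(\|x_i\|^2(\xi^\top x_i)^{k-2}\big)_{i=1}^T\in V_{k-1}.
\end{equation}
Let $\Pi_k$ be the orthogonal projection onto $V_k\cap V_{k-1}^\perp$, and put
\[
\Lambda_t:=\sum_{k=1}^{T-1}t^{-k}\Pi_k,\qquad
h_j(\xi):=\sum_{k=1}^{T-1}\frac{\sigma^{(k)}(-\beta_j)}{k!}\,\Pi_km_k(\xi).
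\]
For $t>0$ the map $\Lambda_t$ is invertible on $\one^\perp$. Since
$\Pi_km_p=0$ for $p<k$, Taylor's formula gives
\begin{equation}\label{eq:limit}
\Lambda_t\,\varphi(t\xi,\beta_j)\longrightarrow h_j(\xi)\qquad(t\to0),
\end{equation}
uniformly on bounded sets. By \eqref{eq:laplace} each $h_j$ is harmonic, and
$h_j(0)=0$. The vectors $\Pi_km_k(\xi)$ span the range of $\Pi_k$, and the
terms of $h_j$ have different degrees. So by (G2), $r^\top h_j$ is a non-zero
polynomial for every non-zero $r\in\one^\perp$.

Let $\mathbb{S}$ be the unit sphere of $\mathcal{U}$ in the Frobenius norm,
and let $B$ be the open unit ball of $\R^d$. Put
$f_{j,R}(\xi):=h_j(\xi)^\top Ra_j$. No $R\in\mathbb{S}$ annihilates $q$ of the
$a_j$. By compactness there is $c>0$ such that, for each $R\in\mathbb{S}$, at
most $q-1$ indices $j$ have $\|Ra_j\|<c$. Call $(j,R)$ \emph{good} if
$R\in\mathbb{S}$ and $\|Ra_j\|\ge c$.

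\emph{Step 2: paths with a large gain and a small loss.}
The $f_{j,R}$ with $(j,R)$ good form a compact family of non-zero polynomials.
Hence there is $\eta>0$ such that each of them satisfies
\[
\operatorname{vol}\{\xi\in B\mid |f(\xi)|\le3N\eta\}
<\frac{\operatorname{vol}B}{3N+1}.
\]
(Otherwise a limit of members of the family would vanish on a set of positive
volume.) We claim that each such $f$ admits a path $\gamma\colon[0,1]\to B$
with
\begin{equation}\label{eq:path}
\gamma(0)=0,\qquad f\circ\gamma>-\eta,\qquad f(\gamma(1))>3N\eta .
\end{equation}
Let $\Omega$ be the component of $\{\xi\in B\mid f(\xi)>-\eta\}$ that contains
$0$. The function equal to $f+\eta$ on $\Omega$ and to $0$ on
$B\setminus\Omega$ is continuous, non-negative, and harmonic where it is
positive. It is therefore subharmonic. If $f\le3N\eta$ on $\Omega$, the mean
value inequality at $0$ gives
\[
\eta\le(3N+1)\,\eta\,\frac{\operatorname{vol}\Omega}{\operatorname{vol}B}<\eta .
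\]
So $f>3N\eta$ somewhere in $\Omega$, which proves the claim.

\emph{Step 3: a continuous choice.}
Identify $\mathcal{U}$ isometrically with $\R^n$, where $n=(T-1)q=N-q$. Choose
$\delta>0$ so that $|f_{j,R}-f_{j,R'}|\le\eta$ on $B$ for all $j$ whenever
$\|R-R'\|\le\delta\sqrt n$. For $j=1,\ldots,N$, the $j$-th grid consists of
the points with some coordinate in $\delta(\mathbb{Z}+j/N)$. Let $\rho_j(R)$
be the distance from $R$ to this grid.

The complement of the $j$-th grid is a union of open cubes. In each cube that
contains some $R'$ with $(j,R')$ good, fix one such $R'$ and a path $\gamma$
as in \eqref{eq:path} for $f_{j,R'}$. On that cube set
\[
\xi_j(R):=\gamma\big(\min\{1,\,2N\rho_j(R)/\delta\}\big).
\]
Everywhere else set $\xi_j(R):=0$. The maps $\xi_j\colon\mathcal{U}\to B$ are
continuous.

Let $R\in\mathbb{S}$. For every $j$ we have $f_{j,R}(\xi_j(R))>-2\eta$. Each
coordinate of $R$ is at distance less than $\delta/(2N)$ from
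$\delta(\mathbb{Z}+j/N)$ for at most one $j$. So at least $N-n=q$ indices have
$\rho_j(R)\ge\delta/(2N)$. For one of them $(j,R)$ is good, and then
$f_{j,R}(\xi_j(R))>(3N-1)\eta$. Altogether,
\[
\sum_{j=1}^Nf_{j,R}(\xi_j(R))>(3N-1)\eta-2(N-1)\eta\ge2\eta .
\]

\emph{Step 4: Brouwer's theorem.}
Put $G_t(R):=\Lambda_t\Theta\big(t\xi_1(R),\ldots,t\xi_N(R)\big)$. By
\eqref{eq:limit}, for all small $t>0$ we have $\langle R,G_t(R)\rangle>\eta$
on $\mathbb{S}$. If $H\in\mathcal{U}$ and $\|H\|<\eta$, then the continuous
vector field $G_t-H$ points outwards on $\mathbb{S}$. By Brouwer's theorem it
vanishes somewhere in the unit ball. Hence $\Lambda_t\Theta\big((tB)^N\big)$
contains a neighbourhood of $0$, and so does $\Theta\big((tB)^N\big)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:cubic}}\label{app:cubic}

\begin{proof}
As in Appendix~\ref{app:open}, we may assume \eqref{eq:laplace}. Suppose that
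$\Delta\ne0$. Label $q+1$ of the constant units by $0,\ldots,q$, and keep
another one as a spare. Every constant unit contributes
$\sigma(-\beta_j)\one a_j^\top$ to $Z$. So, by adjusting the spare, flat moves
that preserve $Z$ and $\Delta$ can perturb $a_0,\ldots,a_q$ arbitrarily.

Equations \eqref{eq:crit} for unit $0$ give $\Delta^\top\one=0$ and
$m_1(\xi)^\top\Delta a_0=0$. The latter holds for an open set of $a_0$, so
$\Delta^\top V_1=0$. Since $V_3=\R^T$, the least $k$ with
$\Delta^\top V_k\ne0$ is $2$ or $3$.

After a flat move, $a_1,\ldots,a_q$ is a basis. Write
$a_0=\sum_{j=1}^q\mu_ja_j$, where $(\mu_1,\ldots,\mu_q)$ can still be varied
in an open set, and put $\mu_0:=-1$. For $j=0,\ldots,q$, replace $w_j=0$ by
$t\mu_j\xi/\sigma'(-\beta_j)$. Then $Z$ changes by
\[
\zeta=\sum_{p\ge1}\frac{t^p}{p!}\,m_p(\xi)\,v_p^\top,\qquad
v_p:=\sum_{j=1}^q\big(c_{jp}\,\mu_j^p+(-1)^pc_{0p}\,\mu_j\big)a_j,
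\]
where $c_{jp}:=\sigma^{(p)}(-\beta_j)/\sigma'(-\beta_j)^p\ne0$. We have
$v_1=0$, so $\zeta=O(t^2)$.

The $j$-th coordinate of $v_k$ in our basis is a non-constant polynomial in
$\mu_j$. So the available values of $v_k$ contain an open set, and we can
arrange that $f(\xi):=m_k(\xi)^\top\Delta v_k$ is not identically zero. By
\eqref{eq:laplace} and the minimality of $k$, the polynomial $f$ is harmonic.
As $f(0)=0$, there is $\xi$ with $f(\xi)<0$. Since $\ell$ is of class $C^2$,
\[
\ell(Z+\zeta)-\ell(Z)=\langle\Delta,\zeta\rangle+O(t^4)
=\frac{t^k}{k!}f(\xi)+O(t^{k+1}).
\]
This is negative for small $t>0$, which contradicts local minimality.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $\widehat Y$ be the matrix of network outputs. If the label matrix is
written as $Y^*-R$, the squared loss is
\begin{equation}\label{eq:square}
\J=\|R\|^2+\|\widehat Y-Y^*\|^2+2\langle R,\widehat Y-Y^*\rangle .
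\end{equation}
For $L=2$ we have $\widehat Y=Z$.

\begin{proof}[Proof of (1)]
Let $x_i=i$ and $r_i=(-1)^{i+1}$. For $1\le j<T$, let $u_j\in\R^T$ be the
indicator vector of $\{i>j\}$ if $j$ is odd, and of $\{i\le j\}$ if $j$ is
even. Then $r^\top u_j=0$. The $u_j$ are independent, because $u_j$ is the
only one whose entries $j$ and $j+1$ differ. Take $Y^*=\alpha\sum_ju_j$ with
$\alpha>0$, and $R=r$. Let $\beta_j=r_j\lambda$, and consider the compact box
of weights
\[
w_j=r_j\lambda/\theta_j,\qquad \theta_j\in[j,j+1],\qquad a_j\in[\alpha/2,2\alpha].
\]
Write $\varphi_j=\varphi(w_j,\beta_j)$, and let $\lambda\to\infty$. Entries
$j$ and $j+1$ of $\varphi_j-u_j$ have the signs of $r_j$ and $r_{j+1}$, and
the other entries tend to $0$ uniformly on the box. So \eqref{eq:square}
becomes
\[
\J=T+\|Z-Y^*\|^2+2\sum_ja_j\|\varphi_j-u_j\|_1+o(1).
\]
At $a_j=\alpha$, $\theta_j=j+\frac12$, this tends to $T$. Hence the minimum
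over the box is $T+o(1)$, and along any sequence of minimisers
$\varphi_j\to u_j$ and $a_j\to\alpha$. If $\theta_j$ is an endpoint, then
$\varphi_j$ has an entry $\frac12$. So for large $\lambda$ all minimisers are
interior to the box, and they are local minima of $\J$.

Now take $\theta_1=1$, $a_1=-\tau$, and all other $a_j=0$. At this point
\[
\J\longrightarrow T+\|\tau(u_1+\tfrac12e_1)+Y^*\|^2-\tau,
\]
which is less than $T$ if first $\tau>0$ and then $\alpha$ are chosen small.
So the local minima are suboptimal for large $\lambda$. The minimum over the
box is then strictly below the values on its boundary, and strictly above the
value at this last point. Both inequalities survive small changes of
$(X,\beta,y)$.
\end{proof}

\begin{proof}[Proof of (2)]
Assume (G2), put $K:=\lfloor(T-2)/4\rfloor$, and identify $\R^2$ with
$\mathbb{C}$. Split the units into groups $\Gamma_1,\ldots,\Gamma_q$ of size
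at most $K$, some possibly empty. For a non-empty group $\Gamma$, consider the
homogeneous system
\begin{equation}\label{eq:power}
\sum_{j\in\Gamma}\sigma^{(k)}(-\beta_j)\,\xi_j^k=0,\qquad k=1,\ldots,|\Gamma| .
\end{equation}
Its resultant is analytic in $\beta$. By Newton's identities, the resultant is
non-zero when all $\beta_j$ are equal and satisfy (G2). So for almost every
$\beta$, system \eqref{eq:power} has only the zero solution.

Take $W_1=0$ and $a_j=\alpha e_c$ for $j\in\Gamma_c$, where $\alpha>0$. Let
$Y^*$ be the output at these weights. On the circle, $V_k$ consists of the
sampled trigonometric polynomials of degree at most $k$, and has dimension
$\min\{T,2k+1\}$. The part of $(\xi^\top x)^k$ of top frequency is
$2^{1-k}\operatorname{Re}(\xi^k\bar x^k)$. Hence, in the notation of
Appendix~\ref{app:open}, $\Pi_km_k(\xi)$ is an injective real linear function
of $\xi^k$ for $1\le k\le K$. By \eqref{eq:power},
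\[
(\Pi_1+\cdots+\Pi_K)\sum_jh_j(\xi_j)\,a_j^\top\ne0
\qquad\text{whenever }\sum_j|\xi_j|^2=1 .
\]
By compactness and \eqref{eq:limit}, there is $c_0>0$ such that
$\|Z-Y^*\|\ge c_0\|W_1\|^K$ for all weights near the chosen ones.

Since $4K+1<T$, there is $r\ne0$ orthogonal to $V_{2K}$. With $R=re_1^\top$ we
have $\langle R,Z-Y^*\rangle=O(\|W_1\|^{2K+1})$. By \eqref{eq:square}, the
chosen weights are a local minimum with loss $\|r\|^2$. As
$g_r(\cdot,\beta_1)\not\equiv0$ (Remark~\ref{rmk:exist}), a single unit can
produce an output $Z'$ with $\|Z'+R\|<\|r\|$. Since $Y^*=O(\alpha)$, this
output has loss below $\|r\|^2$ when $\alpha$ is small.
\end{proof}

\section{Proof of Theorem~\ref{thm:iff}}\label{app:iff}

\begin{proof}
By Theorem~\ref{thm:main}, (2) implies (1). For the converse, let
$\mathcal{E}$ be the semialgebraic set of those $X$ that lie on an ellipsoid.
By (D4), it suffices to find a suboptimal local minimum when
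$X\notin\overline{\mathcal{E}}$, when (G2) holds, and when $X$ has property
(a) of Appendix~\ref{app:finite}. Affinely independent points lie on a sphere,
so $T>d+1$.

We claim that some $r\perp V_1$ makes $M_r:=\sum_ir_ix_ix_i^\top$ positive
definite. If not, the separation theorem gives a positive semi-definite
$Q\ne0$ orthogonal to all these matrices. Then $(x_i^\top Qx_i)_i\in V_1$, so
a convex polynomial $p$ with quadratic part $x^\top Qx$ vanishes at all
inputs. Its gradient is non-zero at each of them. For otherwise all inputs
would minimise $p$, and would lie in a proper affine subspace. By the implicit
function theorem, for small $\epsilon>0$ the inputs can be moved slightly onto
the ellipsoid $p(x)+\epsilon\|x\|^2=0$. This gives
$X\in\overline{\mathcal{E}}$, a contradiction, and the claim follows.

The remaining construction is of the type used in \cite{dls}. Take $W_1=0$,
$a_j=\alpha\operatorname{sign}(\sigma''(-\beta_j))\,e_1$, and
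$W_l=e_1e_1^\top$ for $l\ge3$. For any weights, the first output has the form
$G(W_1^\top x)$, where $G$ depends smoothly on $W_2,\ldots,W_L$. At the chosen
weights,
\[
G(v)=\psi\Big(\alpha\sum_j\operatorname{sign}(\sigma''(-\beta_j))\,
\sigma(v_j-\beta_j)\Big),
\]
where $\psi$ is smooth, does not depend on $\alpha$, and has $\psi'>0$. So
\[
\nabla^2G(0)=\alpha\psi'(0)\diag\big(|\sigma''(-\beta_j)|\big)+O(\alpha^2)
\]
is positive definite for small $\alpha>0$, and it remains so for nearby
weights. Since $r\perp V_1$, all sufficiently close weights satisfy
\[
\sum_ir_i\,G(W_1^\top x_i)
=\tfrac12\operatorname{tr}\big(\nabla^2G(0)\,W_1^\top M_rW_1\big)
+O(\|W_1\|^3)\ge0 .
\]
Let $Y^*$ be the output at the chosen weights, and let $R=re_1^\top$. Then
$\langle R,Y^*\rangle=0$. By \eqref{eq:square}, the chosen weights are a local
minimum for the labels $Y^*-R$, with loss $\|r\|^2>0$. By
Remark~\ref{rmk:exist}, the global minimum is zero.
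\end{proof}

\end{document}
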